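# ANALYTIC PHASE RETRIEVAL FROM INTENSITY MEASUREMENTS AT UNKNOWN NODES

Claude

*Autonomous unpublished manuscript*

**Abstract** The $n$-intensity measurements of a function $f\in H^2(\mathbb D)$ are the numbers $|\langle f,B_{a_1\cdots a_n}\rangle|$, where $B_{a_1\cdots a_n}$ is the Takenaka-Malmquist function with nodes $a_1,\dots,a_n$. They have been used to recover $f$ when the nodes are known. We show that they also locate the nodes. Suppose that the nodes are distinct and violate the Blaschke condition, and that $f$ is not a constant multiple of a Szegö kernel. Then the labelled measurements of orders $n\le 7$ determine both the nodes and $f$, up to a hyperbolic isometry and a unimodular factor. The exclusion of Szegö kernels is necessary, and the orders $n\le3$ do not suffice in general. For $N\ge 11$ nodes, under explicit nondegeneracy conditions on the nodes and the sample values, the same measurements determine nodes and samples up to the same symmetries, and the nodes are found by linear algebra.

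**Key words** blind phase retrieval; Hardy space; Szegö kernel; Takenaka-Malmquist system; hyperbolic distance

**2020 MR Subject Classification** 30H10; 42C15; 94A12

## 1 Introduction

In phase retrieval one usually knows the measuring device and looks for the signal. For Takenaka-Malmquist (TM) measurements in the Hardy space $H^2=H^2(\mathbb D)$, the device is a family of points of the disc, which we call nodes. Put

$$k_a(z)=\frac1{1-\bar az},\qquad e_a=\sqrt{1-|a|^2}\,k_a,\qquad \phi_a(z)=\frac{z-a}{1-\bar az}.$$

Up to a unimodular factor, the last vector produced by Gram-Schmidt orthogonalization of the Szegö kernels $k_{a_1},\dots,k_{a_n}$ is

$$B_{a_1\cdots a_n}=e_{a_n}\phi_{a_1}\cdots\phi_{a_{n-1}}.\tag{1.1}$$

Recovery of $f$ from the $n$-intensity measurements $|\langle f,B_{a_1\cdots a_n}\rangle|$ was studied by Li and Zhou [6], and by Qu, Qian, Deng, Li and Zhou [8]. The Forward-Backward Algorithm of [8] computes function values from measurements of orders $1,2,3$ at known nodes.

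The orthogonalization depends on the relative position of the nodes, so the measurements carry information about that position too. It is therefore natural to ask whether the nodes have to be known at all. Given only a table of intensities, in which the nodes appear as labels, can one find both the nodes and the function?

We have not seen this question considered. Uniqueness theorems for the modulus of a Hardy space function, such as those in [2, 5], prescribe the set on which the modulus is measured. Phase retrieval with an unknown device is called blind. It has been studied for an unknown window or mask, in finite dimensions and under genericity or randomness assumptions, in [1, 3]. Our main theorem needs no assumption of that kind.

A *node family* is a family $\mathbf a=(a_j)_{j\in I}$ of distinct points of $\mathbb D$. It is *complete* if $\sum_j(1-|a_j|)=\infty$, that is, if the $k_{a_j}$ span a dense subspace of $H^2$. Completeness is clearly necessary for determining $f$. Two pairs $(f,\mathbf a)$ and $(g,\mathbf b)$ with the same label set have *the same intensities up to order $m$* if

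$$|\langle f,B_{a_{j_1}\cdots a_{j_n}}\rangle|=|\langle g,B_{b_{j_1}\cdots b_{j_n}}\rangle|\tag{1.2}$$

for all $n\le m$ and all distinct $j_1,\dots,j_n\in I$.

Some ambiguity is unavoidable. For an automorphism $\tau$ of $\mathbb D$ let $U_\tau f=(f\circ\tau^{-1})\sqrt{(\tau^{-1})'}$. For $\tau(z)=\bar z$ let $U_\tau f=f^\#$, where $f^\#(z)=\overline{f(\bar z)}$. By composition, every hyperbolic isometry $\tau$ gives a unitary or antiunitary map $U_\tau$, which takes $B_{a_1\cdots a_n}$ to a unimodular multiple of $B_{\tau(a_1)\cdots\tau(a_n)}$. We call two pairs *congruent* if

$$b_j=\tau(a_j)\quad(j\in I),\qquad g=\zeta U_\tau f\tag{1.3}$$

for some isometry $\tau$. Here and below $\zeta$ denotes a unimodular constant. Congruent pairs have the same intensities of all orders.

Scheme I, in Section 3, is our main result. If $\mathbf a$ and $\mathbf b$ are complete and $f$ is not a multiple of a Szegö kernel, then equality of the intensities up to order seven forces congruence.

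The proof rests on the fact that the distances from a variable point $z$ to four nodes satisfy algebraic relations, whose coefficients encode the positions of the nodes. We show that these become linear relations among squared intensities, and that they can be recognized in the data. The tools are prepared in Section 2.

Scheme II, in Section 4, treats $N\ge11$ nodes, no $N-4$ of them on one geodesic, and samples that satisfy no rational relation of type $(4,5)$. It computes the hyperbolic distances between the nodes from null spaces of explicit matrices. Section 5 gives examples of nonuniqueness.

## 2 Intensity Measurements as Values of a Hermitian Form

Let $\mathcal Q$ be the algebra of rational functions without poles in $\overline{\mathbb D}$. For $p\in\mathcal Q$, let $M_p^*$ be the adjoint of multiplication by $p$ on $H^2$. We say that $p$ *annihilates* $f$ if $M_p^*f=0$. Define

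$$\deg f=\dim\operatorname{span}\{(M_z^*)^nf:n\ge0\}.$$

We use the following consequences of Beurling's theorem [4]. If $\deg f$ is finite, the annihilators of $f$ are the multiples of a Blaschke product $\theta_f$ with $\deg f$ zeros, and a congruence moves these zeros by $\tau$. If $\deg f=\infty$, only $0$ annihilates $f$. Thus **a nonzero annihilator of $f$ has at least $\deg f$ zeros in $\mathbb D$**, counted with multiplicity. Also, $\deg f\le1$ exactly when $f$ is a constant multiple of a Szegö kernel.

Let $\mathcal R$ be the algebra of functions on $\mathbb D$ spanned by the products $p\bar q$ with $p,q\in\mathcal Q$. A function holomorphic in $(z,\bar w)$ is determined by its values on $z=w$. Hence, for $h\in H^2$,

$$\Omega_h(p\bar q)=\langle p,h\rangle\overline{\langle q,h\rangle}$$

defines a linear functional on $\mathcal R$. The squared intensities of $h$ are the numbers $\Omega_h(|B_{a_1\cdots a_n}|^2)$.

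By a *form* we mean a finite real linear combination of functionals $\Omega_h$. For a form $T$, the value $T(p\bar q)$ is continuous in $p$ and $q$ for the $H^2$ norm. For real-valued $R\in\mathcal R$ put $(RT)(R')=T(RR')$. Also put $T^\#(R')=T(R'(\bar z))$. Both are forms, because

$$|p|^2\Omega_h=\Omega_{M_p^*h},\qquad \Omega_h^\#=\Omega_{h^\#}.$$

Finally, write $\Delta=1-|z|^2$, so that

$$1-|\phi_a|^2=\Delta|e_a|^2.\tag{2.1}$$

**Lemma 2.1** Let $T$ be a form, $f,g\in H^2$ and $p,q\in\mathcal Q$.

(i) If $\Delta T=0$ or $|e_a|^2T=0$, then $T=0$.

(ii) If $R=\sum_{k,l=0}^m h_{kl}z^k\bar z^l$ is real-valued, $m<\deg f$ and $R\Omega_f=0$, then $R=0$.

(iii) If $\Omega_g=\Omega_f$, then $g=\zeta f$. If $\Omega_g+\Omega_g^\#=\Omega_f+\Omega_f^\#$, then $g=\zeta f$ or $g=\zeta f^\#$.

(iv) If $M_p^*f=\zeta(M_q^*f)^\#$, then $pp^\#-qq^\#$ annihilates $f$.

**Proof** (i) If $\Delta T=0$, then $T(p\bar q)=T(z^np\,\overline{z^nq})$ for all $n$, and the right side tends to zero. The function $|e_a|^2$ is invertible in $\mathcal R$.

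(ii) The vectors $f_k=(M_z^*)^kf$, $0\le k\le m$, are linearly independent. So $p\mapsto(\langle p,f_k\rangle)_k$ maps $\mathcal Q$ onto $\mathbb C^{m+1}$. Since $(R\Omega_f)(p\bar q)=\sum h_{kl}\langle p,f_k\rangle\overline{\langle q,f_l\rangle}$, all $h_{kl}$ vanish.

(iii) The first statement is immediate. For the second, evaluate at $z^k\bar z^l$. The Taylor coefficients of $f$ and of $g$, viewed as two sequences in $\mathbb R^2$, have the same Gram matrix. They therefore differ by a rotation or a reflection.

(iv) Since $(M_p^*h)^\#=M_{p^\#}^*h^\#$, we have

$$M_{p^\#}^*M_p^*f=\zeta M_{q^\#}^*(M_p^*f)^\#=M_{q^\#}^*M_q^*f.\qquad\square$$

A set is called *collinear* if it lies on one hyperbolic geodesic. For a finite set $\Lambda\subset\mathbb D$ put $D_\Lambda=\prod_{a\in\Lambda}(1-\bar az)$. The next proof uses an infinitesimal version of the cycle-product argument for matrices with equal principal minors; compare [7].

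**Lemma 2.2** Let $\Lambda\subset\mathbb D$. Let $T$ be a form such that $T(|B|^2)=0$ for every function $B$ of type (1.1) with at most three distinct nodes from $\Lambda$.

(i) If $\Lambda$ has $m$ points and is not collinear, then $T(\Delta p\bar q/|D_\Lambda|^2)=0$ for all polynomials $p,q$ of degree at most $m-2$.

(ii) If $\Lambda$ is complete and not collinear, then $T=0$.

(iii) If $\Lambda$ is complete and real, then $T+T^\#=0$.

**Proof** Put $G_{ab}=\langle k_a,k_b\rangle=(1-\bar ab)^{-1}$ and write $T(k_a\overline{k_b})=t_{ab}G_{ab}$. Then $t_{ba}=\overline{t_{ab}}$. If $S\subset\Lambda$ has at most three points, the trace of $T$ on $\operatorname{span}\{k_a:a\in S\}$ is zero, as one sees in a TM basis. In the basis of kernels this says

$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\det\big(G_{ab}(1+\varepsilon t_{ab})\big)_{a,b\in S}=0.$$

Sets of one and two points give $t_{aa}=0$ and $t_{ab}+t_{ba}=0$. Thus $\sigma_{abc}=t_{ab}+t_{bc}+t_{ca}$ is purely imaginary. Sets of three points now give

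$$\operatorname{Re}\,(G_{ab}G_{bc}G_{ca}\,\sigma_{abc})=0.$$

An automorphism of $\mathbb D$ multiplies $G_{ab}G_{bc}G_{ca}$ by a positive number. For $a=0$ the product equals $(1-\bar bc)^{-1}$. So it is real only for collinear triples, and $\sigma_{abc}=0$ for all other triples.

Suppose that $\Lambda$ is not collinear. For a collinear triple choose $o\in\Lambda$ off its geodesic. Then $\sigma_{abc}=\sigma_{abo}+\sigma_{bco}+\sigma_{cao}=0$. Hence all $\sigma_{abc}$ vanish, and $t_{ab}=s_a-s_b$ for suitable numbers $s_a$.

For (i), expand $zp/D_\Lambda=\sum\alpha_ak_a$ and $zq/D_\Lambda=\sum\beta_ak_a$. Evaluation at $0$ gives $\sum\alpha_a=\sum\beta_a=0$. Applying $M_z^*$ gives $p/D_\Lambda=\sum\bar a\alpha_ak_a$, and similarly for $q$. Therefore

$$T(\Delta p\bar q/|D_\Lambda|^2)=\sum_{a,b}\alpha_a\bar\beta_b(\bar ab-1)G_{ab}t_{ab}=-\sum_{a,b}\alpha_a\bar\beta_b(s_a-s_b)=0.$$

For (ii), the same computation shows that $(\Delta T)(p\bar q)=0$ for $p,q$ in the span of the functions $\bar ak_a-\bar bk_b$, $a,b\in\Lambda$. This span is dense. Indeed, if $h$ is orthogonal to it, then $zh$ is constant on $\Lambda$, hence on $\mathbb D$, and so $h=0$. Thus $\Delta T=0$, and $T=0$ by Lemma 2.1(i).

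For (iii), we have $(T+T^\#)(k_a\overline{k_b})=G_{ab}(t_{ab}+t_{ba})=0$ for $a,b\in\Lambda$, and the kernels span a dense subspace. $\square$

Taking $T=\Omega_f-\Omega_g$ and using Lemma 2.1(iii) settles the case of known nodes.

**Corollary 2.3** Suppose that $f$ and $g$ have the same intensities up to order three on one and the same complete node family. If the family is not collinear, then $g=\zeta f$. If it is real, then $g=\zeta f$ or $g=\zeta f^\#$.

For unknown nodes we use the hyperboloid model [9]. Set

$$Y_0=\frac{1+|z|^2}{\Delta},\qquad Y_1+iY_2=\frac{2z}{\Delta}.$$

The map $Y=(Y_0,Y_1,Y_2)$ takes $\mathbb D$ onto the upper sheet of $Y_0^2-Y_1^2-Y_2^2=1$. Give $\mathcal Y=\operatorname{span}_{\mathbb R}\{Y_0,Y_1,Y_2\}$ the Lorentz product $[\cdot,\cdot]$ with matrix $\operatorname{diag}(1,-1,-1)$. With $d$ denoting hyperbolic distance, put

$$u_a=\frac{1+|\phi_a|^2}{1-|\phi_a|^2}=\cosh d(a,\cdot)=Y_0(a)Y_0-Y_1(a)Y_1-Y_2(a)Y_2.$$

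Then $[u_a,u_b]=\cosh d(a,b)$. Two distinct nodes give independent vectors $u_a$, and three distinct nodes give dependent vectors exactly when they are collinear. Every distance-preserving map between subsets of $\mathbb D$ extends to an isometry.

Given a node family, write $u_j=u_{a_j}$ and $\phi_S=\prod_{j\in S}\phi_{a_j}$. Let $J$ be a set of four labels. A *$J$-polynomial* is a real polynomial

$$r(X)=\sum_{K\subset J,\ |K|\le2}r_K\prod_{j\in K}X_j.$$

Write $r(u)$ for its value at $X_j=u_j$. Since $\Delta u_j\in\mathcal R$, the algebra $\mathcal R$ contains both $\Delta^2r(u)$ and

$$R_r=\Delta^3r(u)\prod_{j\in J}|e_{a_j}|^2.$$

For each $K$ fix a label $i\in J\setminus K$. For finite $S\subset I\setminus J$ define

$$C_J(S,K)=\sum_{L\subset J\setminus\{i\}}(-1)^{|L\setminus K|}\,|\langle f,e_{a_i}\phi_{L\cup S}\rangle|^2.\tag{2.2}$$

This is a signed sum of squared intensities of order at most $4+|S|$. It can be computed without knowing the nodes.

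**Lemma 2.4** For every $J$-polynomial $r$,

$$\Omega_f(R_r|\phi_S|^2)=\sum_Kr_K\,C_J(S,K).$$

**Proof** It suffices to take $r=\prod_{j\in K}X_j$. By (2.1),

$$R_r=|e_{a_i}|^2\prod_{j\in K}(1+|\phi_{a_j}|^2)\prod_{j\in J\setminus(K\cup\{i\})}(1-|\phi_{a_j}|^2).$$

Expanding the products gives (2.2). $\square$

We shall also need four nodes of which no three are collinear. They exist whenever there are at least four nodes and every geodesic misses at least two. To see this, we may suppose that some geodesic contains three nodes. Take two nodes off it, and then two nodes on it that avoid the geodesic through the first two.

## 3 Scheme I: Blind Phase Retrieval Based on a Complete Family of Unknown Nodes

**Theorem 3.1** Let $f,g\in H^2$, where $f$ is not a constant multiple of a Szegö kernel. Let $\mathbf a$ and $\mathbf b$ be complete node families with the same labels. If $(f,\mathbf a)$ and $(g,\mathbf b)$ have the same intensities up to order seven, then they are congruent.

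If the intensities of all orders agree, the completeness of $\mathbf b$ need not be assumed.

In Lemmas 3.2–3.5 we assume the hypotheses of the first assertion, and we write $v_j=u_{b_j}$. Either pair may be replaced by a congruent one at any stage.

**Lemma 3.2** Let $r$ be a $J$-polynomial with $\Delta^2r(v)\,\Omega_g=0$.

(i) If $\{a_j:j\notin J\}$ is not collinear, then $\Delta^2r(u)\,\Omega_f=0$.

(ii) If all $a_j$ are real, then $\Delta^2r(u)\,(\Omega_f+\Omega_f^\#)=0$.

**Proof** For $|S|\le3$ the numbers $C_J(S,K)$ are the same for both pairs. By Lemma 2.4, the form $R_r\Omega_f$ therefore vanishes at $|\phi_S|^2$ for all $S\subset I\setminus J$ with $|S|\le3$. By (2.1),

$$\Delta|e_{a_i}\phi_S|^2=|\phi_S|^2-|\phi_{S\cup\{i\}}|^2\qquad(i\notin S).\tag{3.1}$$

So $T=\Delta R_r\Omega_f$ satisfies the hypothesis of Lemma 2.2 on the complete set $\{a_j:j\notin J\}$. In case (i) we get $T=0$. In case (ii), $\Delta R_r$ is invariant under $z\mapsto\bar z$, and we get $\Delta R_r(\Omega_f+\Omega_f^\#)=0$. Lemma 2.1(i) removes the extra factors. $\square$

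The next lemma makes the hypotheses symmetric in the two pairs. Its proof uses the fact that putting a label $j$ in front of a list of labels amounts to replacing $f$ by $M_{\phi_{a_j}}^*f$. This function is the reduced remainder used in [8].

**Lemma 3.3** We have $\deg g\ge2$.

**Proof** Suppose that $g=\gamma k_w$, and put $\rho_j=|\phi_{b_j}(w)|$. We have $M^*_{\phi_{b_j}}g=\overline{\phi_{b_j}(w)}\,g$. Hence $M_{\phi_{a_j}}^*f$ and $\rho_jf$ have the same intensities up to order three on $\{a_i:i\ne j\}$. The equality $M_{\phi_{a_j}}^*f=\zeta\rho_jf$ is impossible, because $\phi_{a_j}-\bar\zeta\rho_j$ has only one zero.

If $\mathbf a$ is not collinear, choose $j$ outside some noncollinear triple. Corollary 2.3 then gives a contradiction.

If $\mathbf a$ is collinear, we may take it real. Corollary 2.3 and Lemma 2.1(iv) show that $\phi_{a_j}^2-\rho_j^2$ annihilates $f$. Thus $\deg f=2$, and $a_j$ is the hyperbolic midpoint of the two zeros of $\theta_f$. This cannot hold for every $j$. $\square$

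Call a node family *almost collinear* if one geodesic contains all but finitely many of its nodes.

**Lemma 3.4** If $\mathbf a$ is not almost collinear, then the two pairs are congruent.

**Proof** Let $r(v)=0$ be a linear relation among at most four of the $v_j$. Lemmas 3.2(i) and 2.1(i) give $\Delta r(u)\Omega_f=0$. Then $r(u)=0$ by Lemma 2.1(ii) with $m=1$.

Choose among the $v_j$ a basis of their span. It has at most three elements, so the preceding paragraph gives a linear map $A$ on this span with

$$Av_j=u_j\qquad(j\in I).$$

The $u_j$ span $\mathcal Y$. Hence $A$ is an invertible map of $\mathcal Y$, and $\mathbf b$ is not almost collinear either. We show that $A$ preserves the Lorentz product.

Choose four labels, say $J=\{1,2,3,4\}$, with no three of the nodes collinear. Then $v_4=\lambda_1v_1+\lambda_2v_2+\lambda_3v_3$ with all $\lambda_i\ne0$. It follows that the six products $v_iv_j$, $i<j$, span the quadratic forms in $Y$. So every real polynomial $P(Y)$ of degree at most two equals $r(v)$, as a polynomial in $Y$, for some $J$-polynomial $r$. Substituting $AY=(AY_0,AY_1,AY_2)$ for $Y$ gives $P(AY)=r(u)$. By Lemma 3.2(i),

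$$\Delta^2P(Y)\,\Omega_g=0\quad\Longrightarrow\quad\Delta^2P(AY)\,\Omega_f=0.\tag{3.2}$$

Suppose that $\deg f\ge3$. Take $P(Y)=Y_0^2-Y_1^2-Y_2^2-1$, which vanishes on $\mathbb D$. By (3.2) and Lemma 2.1(ii) with $m=2$,

$$(AY_0)^2-(AY_1)^2-(AY_2)^2=1\quad\text{on }\mathbb D.\tag{3.3}$$

Two quadratic forms that agree on a sheet of the hyperboloid are equal, so $A$ is a Lorentz map. The case $\deg g\ge3$ is symmetric.

There remains the case $\deg f=\deg g=2$. We may assume from the outset that the zeros of $\theta_f$ are $\pm w$ and those of $\theta_g$ are $\pm w'$, with $w,w'\in[0,1)$. For polynomials in $Y$ of degree at most two, write $P\equiv P'$ if $\Delta^2(P-P')\Omega_f=0$.

The form $\Omega_f$ vanishes on the ideal of $\mathcal R$ generated by $z^2-w^2$ and $\bar z^2-w^2$. Modulo this ideal, $|z|^4=w^4$ and $(z\pm\bar z)|z|^2=\pm w^2(z\pm\bar z)$. With $\kappa=(1+w^2)/(1-w^2)$, this gives

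$$\begin{aligned}
Y_0^2&\equiv(\kappa+\kappa^{-1})Y_0-1,&\quad Y_1^2&\equiv\kappa Y_0-1,&\quad Y_2^2&\equiv\kappa^{-1}Y_0-1,\\
Y_0Y_1&\equiv\kappa Y_1,& Y_0Y_2&\equiv\kappa^{-1}Y_2,& Y_1Y_2&\equiv0.
\end{aligned}\tag{3.4}$$

By Lemma 2.1(i) and (ii), no nonzero affine polynomial is $\equiv0$. So for $x,y\in\mathcal Y$ there are a unique $x*y\in\mathcal Y$ and a unique number $(x|y)$ with

$$xy\equiv x*y-(x|y).$$

By (3.4), $(\cdot|\cdot)$ is the Euclidean product for which $Y_0,Y_1,Y_2$ are orthonormal. Moreover, the trace of $y\mapsto x*y$ is $2(\kappa+\kappa^{-1})(x|Y_0)$, which vanishes exactly on $\operatorname{span}\{Y_1,Y_2\}$.

The same statements hold for $g$. By (3.2), $A$ carries the two products defined by $g$ to those defined by $f$. Therefore $A$ is Euclidean orthogonal and preserves $\operatorname{span}\{Y_1,Y_2\}$. So it is a Lorentz map in this case too.

In all cases $d(a_i,a_j)=d(b_i,b_j)$ for all $i,j$. After a congruence we have $\mathbf b=\mathbf a$, and Corollary 2.3 gives $g=\zeta f$. $\square$

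**Lemma 3.5** If $\mathbf a$ and $\mathbf b$ are both almost collinear, then the two pairs are congruent.

**Proof** We may assume that $a_j$ and $b_j$ are real for $j$ in a cofinite set $I_0$. For these labels, $u_j$ and $v_j$ lie in the plane $\operatorname{span}\{Y_0,Y_1\}$.

First we locate the nodes with labels in $I_0$. Let $r(v)=0$ be a linear relation among three of them, and write

$$\Delta r(u)=\alpha|1+z|^2-\beta|1-z|^2,\qquad\alpha,\beta\in\mathbb R.$$

Apply Lemma 3.2(ii) to the subfamilies indexed by $I_0$, and cancel a factor $\Delta$. With $f_\pm=M_{1\pm z}^*f\ne0$, we obtain

$$\alpha(\Omega_{f_+}+\Omega_{f_+}^\#)=\beta(\Omega_{f_-}+\Omega_{f_-}^\#).$$

If $r(u)\ne0$, then $\alpha$ and $\beta$ are nonzero and of the same sign, say positive. Put $p=\sqrt\alpha\,(1+z)$ and $q=\sqrt\beta\,(1-z)$. By Lemma 2.1(iii) and (iv), either some $p-\zeta q$ or $p^2-q^2$ annihilates $f$. These functions are nonzero, and each has at most one zero in $\mathbb D$, since $\operatorname{Re}(p+q)>0$ there. This contradicts $\deg f\ge2$. Hence $r(u)=0$.

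So there is a linear map $A$ of the plane with $Av_j=u_j$ for $j\in I_0$. The binary quadratic form $[Av,Av]-[v,v]$ vanishes at three pairwise independent vectors $v_j$, and is therefore zero. Thus distances are preserved on $I_0$. After a congruence, $b_j=a_j$ for $j\in I_0$. By Corollary 2.3 and a further congruence fixing the real axis, we may also assume that $g=f$.

Next we locate the remaining nodes. We need the following fact: each of the functions

$$\phi_a-\zeta\phi_b,\qquad\phi_a\phi_{\bar a}-\phi_b\phi_{\bar b}\tag{3.5}$$

either is identically zero or has at most one zero in $\mathbb D$. Indeed, clearing denominators gives polynomials of formal degrees two and four, whose zeros on the Riemann sphere are symmetric under $z\mapsto1/\bar z$. The second polynomial vanishes at $\pm1$.

If $b_j=a_j$ for all $j$, we are done. Otherwise consider any label with $a=a_j\ne b=b_j$. The functions $M_{\phi_a}^*f$ and $M_{\phi_b}^*f$ have the same intensities up to order three on $I_0$. The first function in (3.5) is nonzero, so it cannot annihilate $f$. Corollary 2.3 therefore gives

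$$M_{\phi_a}^*f=\zeta(M_{\phi_b}^*f)^\#.\tag{3.6}$$

By Lemma 2.1(iv), the second function in (3.5) annihilates $f$, so it is zero. Thus $b=\bar a$, and $a$ is not real.

Now (3.6) says that $h=f-\zeta f^\#$ is annihilated by $\phi_a$, so $h$ is a multiple of $k_a$. But $h^\#=-\bar\zeta h$, while $k_a$ and $k_{\bar a}$ are independent. Hence $h=0$. After multiplying $f$ and $g$ by a unimodular constant, $f=f^\#$.

We have shown that every node is either fixed or conjugated. If all nonreal nodes are conjugated, then $z\mapsto\bar z$ gives the required congruence. Otherwise there is also a label $i$ with $a_i=b_i=c\notin\mathbb R$. Apply Corollary 2.3 on $I_0$ to $M_{\phi_a\phi_c}^*f$ and $M_{\phi_{\bar a}\phi_c}^*f$. Since $f=f^\#$, one of the functions

$$\phi_c(\phi_a-\zeta\phi_{\bar a}),\qquad\phi_a(\phi_c-\zeta\phi_{\bar c})$$

annihilates $f$. Each has one nonreal zero in $\mathbb D$ and at most one further zero there. That further zero is real, being equidistant from two conjugate points. Hence $\theta_f$ has exactly one real and one nonreal zero. This contradicts $f=f^\#$. $\square$

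**Proof of Theorem 3.1** By Lemma 3.3, Lemma 3.4 also applies with the two pairs exchanged. Together with Lemma 3.5, this proves the first assertion.

For the second, suppose that all intensities agree and that $\mathbf b$ satisfies the Blaschke condition. Then we may take $I=\mathbb N$. Let $\Theta_n$ be the Blaschke product with zeros $b_j$, $j\ge n$. The TM system of $(a_j)_{j\ge n}$ is an orthonormal basis of $H^2$, and that of $(b_j)_{j\ge n}$ is an orthonormal basis of $H^2\ominus\Theta_nH^2$. So for every $n$, the projection of $g$ onto the latter space has norm $\|f\|$. With the usual normalization $\Theta_n\to1$ in $H^2$, so these spaces decrease to $\{0\}$. This forces $f=0$, a contradiction. $\square$

**Remark 3.6** Uncountable node families are always complete. So the theorem applies when the nodes fill the disc, as in [8]. Any injective map $\mathbb D\to\mathbb D$ that carries the intensities up to order seven of one function $f$ with $\deg f\ge2$ to those of some $g\in H^2$ is a hyperbolic isometry. No continuity or measurability is needed.

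## 4 Scheme II: Locating Finitely Many Nodes by Linear Algebra

With finitely many nodes, the measurements depend on $f$ only through the samples $f(a_j)$. We say that the samples satisfy a *rational relation of type $(4,5)$* if $Q(a_j)f(a_j)=P(a_j)$ for all $j$, for some polynomials $P$ and $Q\ne0$ of degrees at most $4$ and $5$, respectively.

**Theorem 4.1** Let $\mathbf a$ consist of $N\ge11$ nodes, no $N-4$ of which are collinear. Suppose that the samples of $f\in H^2$ satisfy no rational relation of type $(4,5)$.

(i) For every set $J$ of four labels and every $J$-polynomial $r$, we have $r(u)=0$ on $\mathbb D$ if and only if

$$\sum_Kr_K\,C_J(S,K)=0\quad\text{for all }S\subset I\setminus J\text{ with }|S|\le3.\tag{4.1}$$

(ii) Every pair $(g,\mathbf b)$ with the same intensities up to order seven as $(f,\mathbf a)$ is congruent to a pair $(g_1,\mathbf a)$ with $g_1(a_j)=f(a_j)$ for all $j$.

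**Proof** Put $D=\prod_j(1-\bar a_jz)$ and $\omega=\prod_j(z-a_j)$. For polynomials $p$ of degree less than $N$, let $\lambda(p)=\langle p/D,f\rangle$. By the residue theorem,

$$\overline{\lambda(z^k)}=\sum_j\frac{a_j^{N-1-k}f(a_j)}{\omega'(a_j)}.\tag{4.2}$$

We claim that the hypothesis on the samples is equivalent to the linear independence of the six functionals

$$p\longmapsto\lambda(z^kp),\qquad 0\le k\le5,\tag{4.3}$$

on polynomials of degree at most $N-6$. By (4.2), dependence means that some $Q\ne0$ of degree at most five satisfies

$$\sum_j\frac{a_j^sQ(a_j)f(a_j)}{\omega'(a_j)}=0,\qquad0\le s\le N-6.$$

Let $P$ be the Lagrange interpolant of $Qf$ at the nodes. These sums are the coefficients of $z^{-s-1}$ in the expansion of $P/\omega$ at infinity. They vanish exactly when $P$ has degree at most four, which proves the claim.

(i) Necessity follows from Lemma 2.4. Conversely, assume (4.1). By Lemma 2.4 and (3.1), we may apply Lemma 2.2(i) to $T=\Delta R_r\Omega_f$ on the $N-4$ nodes with labels outside $J$. Write $\Delta^5r(u)=\sum_{k,l=0}^5h_{kl}z^k\bar z^l$. After division by a positive constant, the conclusion of that lemma reads

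$$\sum_{k,l=0}^5h_{kl}\,\lambda(z^kp)\,\overline{\lambda(z^lq)}=0$$

for all $p,q$ of degree at most $N-6$. By the independence of (4.3), all $h_{kl}$ vanish.

(ii) By Lemma 2.4 for $(g,\mathbf b)$ and part (i), $r(v)=0$ implies $r(u)=0$ for every $J$-polynomial $r$. As in Lemma 3.4, the linear relations give an invertible $A$ with $Av_j=u_j$. Four nodes with no three collinear then give (3.3). So $A$ is a Lorentz map, and we may assume that $\mathbf b=\mathbf a$.

Put $\mu(p)=\langle p/D,g\rangle$. Lemma 2.2(i), applied to $\Omega_f-\Omega_g$, gives

$$\lambda(p)\overline{\lambda(q)}-\lambda(zp)\overline{\lambda(zq)}=\mu(p)\overline{\mu(q)}-\mu(zp)\overline{\mu(zq)}\tag{4.4}$$

for $p,q$ of degree at most $N-2$. The left side has rank two. Hence the functionals $\mu(p),\mu(zp)$ span the same space as $\lambda(p),\lambda(zp)$. That is,

$$\mu(p)=\lambda(\alpha p),\qquad\mu(zp)=\lambda(\beta p)$$

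for polynomials $\alpha,\beta$ of degree at most one. Then $\lambda((z\alpha-\beta)p)=0$ for $p$ of degree at most $N-3$. The independence of (4.3) gives $\beta=z\alpha$, so $\alpha$ is constant. Thus $\mu=\alpha\lambda$, and $|\alpha|=1$ by (4.4). Every $k_{a_j}$ has the form $p/D$, so $g(a_j)=\bar\alpha f(a_j)$ for all $j$. $\square$

For any fixed $N\ge11$ nodes, the hypothesis on the samples holds for almost every vector of sample values. Indeed, (4.2) is an invertible change of variables, and the Hankel determinant $\det(\lambda(z^{k+l}))_{k,l=0}^5$ is not identically zero.

Under the hypotheses of Theorem 4.1, part (i) gives the following algorithm.

1. Form the numbers $C_J(S,K)$ by (2.2). The linear solutions of (4.1) are the linear relations among the $u_j$, $j\in J$. They show which triples are collinear.
2. Choose labels $1,2,3,4$ with no three nodes collinear. Read off the vectors $\ell_j\in\mathbb R^3$ with $u_j=\sum_{i=1}^3\ell_{ji}u_i$.
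3. For $J=\{1,2,3,4\}$, find a solution of (4.1) of the form $\sum_{i<j}\gamma_{ij}X_iX_j-1$. Eliminate $u_4$ to obtain a symmetric matrix $W$ with $\sum_{i,k=1}^3W_{ik}u_iu_k=1$.
4. Compute all distances from

$$\cosh d(a_i,a_j)=\ell_i^{\mathsf T}W^{-1}\ell_j.\tag{4.5}$$

To verify (4.5), let $\Gamma=([u_i,u_k])_{i,k=1}^3$. Since $u_i(z)=[u_i,u_z]$ and $[u_z,u_z]=1$, we have $\sum(\Gamma^{-1})_{ik}u_iu_k=1$ on $\mathbb D$. Hence $W=\Gamma^{-1}$.

**Remark 4.2** The idea of finding a configuration first up to a linear map, and then fixing that map by a quadratic constraint, is familiar from the factorization method of Tomasi and Kanade [10] in computer vision. Here Lemmas 2.2 and 2.4 make the linear and quadratic relations accessible from phaseless data.

## 5 Examples

Let $F(S)$ be the squared norm of the projection of $f$ onto $\operatorname{span}\{k_{a_j}:j\in S\}$. The squared intensities are the differences $F(S\cup\{j\})-F(S)$. So knowing the intensities up to order $m$ is the same as knowing $F(S)$ for $|S|\le m$.

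**Example 5.1** *Szegö kernels must be excluded.* If $f=\gamma e_w$, then

$$F(S)=|\gamma|^2\Big(1-\prod_{j\in S}|\phi_{a_j}(w)|^2\Big).$$

Each node can be moved independently along its hyperbolic circle about $w$ without changing any measurement. Thus the condition on $f$ in Theorem 3.1 is necessary as well as sufficient.

**Example 5.2** *Orders one, two and three do not suffice.* Let $\alpha\ne\beta$ lie in the open upper half of $\mathbb D$, and let

$$f=g=(z-\alpha)(z-\bar\alpha)(z-\beta)(z-\bar\beta).$$

Let $\mathbf a$ consist of a complete real family together with $\alpha$ and $\beta$. Obtain $\mathbf b$ by replacing $\beta$ with $\bar\beta$.

If a set of nodes does not contain both $\alpha$ and $\beta$, then $F$ is unchanged, either trivially or because $f=f^\#$. For the set $\{\alpha,\beta\}$ we have $F=0$ in both families. For $\{\alpha,\beta,x\}$ with $x$ real,

$$F=\frac{(1-x^2)|f(x)|^2}{|\phi_\alpha(x)\phi_\beta(x)|^2},$$

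which is also unchanged. So all intensities up to order three agree. The pairs are not congruent, since $d(\alpha,\beta)\ne d(\alpha,\bar\beta)$.

The orders used by the Forward-Backward Algorithm are therefore insufficient when the nodes are unknown. The least order that can replace seven in Theorem 3.1 lies between four and seven. We have not determined it.

**Example 5.3** *Finite families have further exceptions.* Take any $N\ge3$ nodes in the open upper half of $\mathbb D$, and let $f(a_j)=1+1/a_j$. These are not the samples of a multiple of a Szegö kernel, because $(1+z)(1-\bar wz)=\gamma z$ has at most two solutions. The projection of $f$ associated with $S$ is

$$\big(1-\overline{\phi_S(0)}\,\phi_S\big)+\frac{1-\phi_S/\phi_S(0)}{z},$$

and hence

$$F(S)=\prod_{j\in S}|a_j|^{-2}-\prod_{j\in S}|a_j|^2+2\sum_{j\in S}(1-|a_j|^2)\operatorname{Re}\frac1{a_j}.$$

Choose $b_j\in\{a_j,\bar a_j\}$ independently for each $j$, and let $g(b_j)=1+1/b_j$. All intensities of all orders are unchanged. This gives $2^{N-1}$ mutually noncongruent node families with identical measurements. So, however large $N$ is, the hypothesis on the samples in Theorem 4.1 cannot be weakened to the exclusion of Szegö kernels alone.
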